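# A Short Proof that Random Butterfly Transforms of Any Size Replace Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindquist, Luszczek, and Dongarra extended Parker's random butterfly transform (RBT) to matrices of any size by truncating its layers. They proved that, in exact arithmetic, a nonsingular matrix preprocessed with full-depth transforms can be factored without pivoting with probability 1. Their proof expands the minors of the transform recursively and relies on two theorems of Parker. We give a short, self-contained proof of the same result. For each leading minor, one explicit formula assigns zeros and ones to the random variables so that the minor is nonzero. The formula is the classical packing route on a butterfly network, with the destinations taken in decreasing order. In that order the route never reaches a truncated index, so all matrix sizes are handled at once.

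## 1 Introduction

Gaussian elimination normally exchanges rows to avoid zero or tiny pivots, and on parallel machines these exchanges are expensive. Gaussian elimination with no pivoting (GENP) avoids that cost. However, its pivots are all nonzero only when the matrix is *strongly nonsingular*, meaning that every leading principal submatrix is nonsingular. Parker and Lê [9] proposed obtaining this property by randomization. One draws two RBTs, $\mathcal U$ and $\mathcal V$, and replaces $Ax=b$ by

$$
(\mathcal U^T A\mathcal V)\,y=\mathcal U^T b,\qquad x=\mathcal V y. \tag{1}
$$

Parker's analysis [8] requires the dimension $n$ to be a power of two. Lindquist, Luszczek, and Dongarra [6] removed this restriction with their *semi-Parker* RBTs. Their main theorem states that if $A$ is nonsingular and the transforms have depth $\lceil\log_2 n\rceil+1$, then the matrix in (1) is strongly nonsingular with probability 1.

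That proof studies all the minors of an RBT and tracks which variables occur in each, in order to rule out cancellation. But a polynomial is nonzero as soon as it is nonzero at one point, and here such a point can be written down. Checking it takes one inequality between integers and the fact that the $2\times2$ Hadamard matrix has no singular square submatrix. The argument needs no determinant expansion, no induction on the transform, and no separate treatment of powers of two.

## 2 Previous Work

Parker [8] proved the power-of-two case in 1995 in three steps. His Theorem 2 determines which minors of a single butterfly vanish. His Theorem 3 describes the minors of the recursive transform as polynomials, and his Theorem 4 deduces strong nonsingularity. Baboulin et al. [1] later turned RBTs of small depth into a practical solver.

Lindquist et al. [6] follow Parker's three steps for the truncated transform. Their central lemma is a strong induction based on the Binet–Cauchy formula. It calls on Parker's Theorem 3, for cyclically consecutive columns, to handle the untruncated part of the transform. Their final step reuses the proof of Parker's Theorem 4. None of these results is used below.

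The closest work in method comes from exact linear algebra. Chen et al. [3, Thms. 6.2 and 6.3] construct, for every $n$, a butterfly network that can move any $k$ rows into the first $k$ positions (see also [4, Sec. 4.2]). They conclude that randomized switches make the first $k$ rows independent with high probability. The strategy of certifying a nonzero polynomial by a single routing is thus already in their work. Their routing is built by induction for powers of two, again with cyclic blocks, and a second construction joins such networks to reach other sizes. Their switches also contain a free parameter, whereas the butterflies of an RBT are fixed. Bradley [2] uses another recursive routing on full butterfly networks, which halves the set of packets at each layer.

Finally, on a full butterfly network, packets can be packed into consecutive positions without collisions by correcting one address bit per layer. This is classical; see Nassimi and Sahni [7] and Leighton [5, Sec. 3.4]. The form of the route (4) and the collision argument in Lemma 1 come from there. Unfortunately, the usual order-preserving route can pass through indices that a semi-Parker RBT has removed. What we add is that the order-reversing route never does, and that zeros in the diagonal factors can select this route through the fixed butterflies. We are not aware of an earlier proof along these lines.

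## 3 Semi-Parker Random Butterfly Transforms

Rows and columns are numbered $0,\dots,n-1$, and $L=\lceil\log_2 n\rceil$. Bit $t$ of an index is its binary digit of weight $2^t$.

For $0\le t<L$, group the indices $0,\dots,n-1$ into *cells*, where two indices share a cell if they agree in every bit except bit $t$. A cell is either a pair $\{i,i+2^t\}$ or, when the partner would be at least $n$, a single index. The layer $H_t$ is the orthogonal matrix that acts on each pair and each single index, respectively, by

$$
\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1\end{bmatrix}. \tag{2}
$$

The semi-Parker RBT of depth $L+1$ is

$$
\mathcal U=D_0H_0D_1H_1\cdots D_{L-1}H_{L-1}D_L, \tag{3}
$$

where $D_0,\dots,D_L$ are random diagonal matrices.

This is the transform of [6, Sec. 3] with its factors numbered from the left. The matrix $D_t$ is their $R_{L+1-t}$, and $H_t$ is their layer of butterflies of size $2^{t+1}$, truncated to size $n$. Their leftmost layer consists of $1\times1$ butterflies, so it is the identity and is omitted from (3).

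The transform can also be described by the recursion $\mathcal U=(\mathcal U_0\oplus\mathcal U_1)H_{L-1}D_L$, with blocks of sizes $2^{L-1}$ and $n-2^{L-1}$. In that description, a short trailing block may be split immediately instead of first passing through identity layers as it does in (3). An identity layer only merges the diagonal factors on either side of it. Hence both conventions produce the same set of matrices as the diagonal entries vary, and the results below apply to both.

The diagonal entries are independent real or complex random variables with continuous distributions, meaning that no single value has positive probability. This includes the choice in [6], namely $\exp(r/20)$ with $r$ uniform on $[-1,1]$. We use one standard fact: *a nonzero polynomial in such variables is nonzero with probability 1.* To see this, view it as a polynomial in the last variable. By induction on the number of variables, its leading coefficient is almost surely nonzero, and the last variable then has only finitely many values to avoid.

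## 4 Success of GENP after RBT-preprocessing

We write $M[\beta,\gamma]$ for the submatrix of $M$ with row set $\beta$ and column set $\gamma$. Throughout, $1\le k\le n$ and $\alpha=\{0,\dots,k-1\}$. Lemma 1 gives $k$ disjoint routes from $\alpha$ to any set of $k$ indices. Lemma 2 turns these routes into values of the diagonal entries, and Theorem 3 follows by substitution.

**Lemma 1.** *Let $n>b_0>b_1>\dots>b_{k-1}\ge0$ be integers. For $0\le t\le L$ and $j\in\alpha$, let*

$$
p_t(j)=2^t\lfloor b_j/2^t\rfloor+(j\bmod 2^t), \tag{4}
$$

*so that $p_t(j)$ takes its lowest $t$ bits from $j$ and its other bits from $b_j$. Then, for each $t$, the numbers $p_t(0),\dots,p_t(k-1)$ are distinct and less than $n$.*

*Proof.* The sequence is strictly decreasing, so $b_i-b_j\ge j-i$ whenever $i\le j$. Taking $i=0$ gives

$$
p_t(j)\le b_j+j\le b_0<n.
$$

Next, suppose that $p_t(i)=p_t(j)$ with $i<j$, and divide by $2^t$. Equal quotients give $b_i-b_j<2^t$, and equal remainders give $2^t\le j-i$. Together these contradict $b_i-b_j\ge j-i$. $\square$

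**Lemma 2** (Cf. Lemma 2 of Lindquist et al. [6]). *For any set $\beta$ of $k$ indices, the diagonal entries in (3) can be given values for which $\mathcal U[\beta,\alpha]$ is nonsingular and all other entries of $\mathcal U$ are zero.*

*Proof.* List $\beta$ in decreasing order as $b_0,\dots,b_{k-1}$, and let $\gamma_t=\{p_t(j):j\in\alpha\}$. By Lemma 1, each $\gamma_t$ is a set of $k$ indices. Also $\gamma_0=\beta$, and $\gamma_L=\alpha$ because $n\le 2^L$. Let the diagonal of $D_t$ be $1$ on $\gamma_t$ and $0$ elsewhere. Then $\mathcal U$ is zero outside $\beta\times\alpha$, and

$$
\mathcal U[\beta,\alpha]=H_0[\gamma_0,\gamma_1]\,H_1[\gamma_1,\gamma_2]\cdots H_{L-1}[\gamma_{L-1},\gamma_L]. \tag{5}
$$

The indices $p_t(j)$ and $p_{t+1}(j)$ agree outside bit $t$, so they lie in the same cell of $H_t$. Each cell therefore contains equally many elements of $\gamma_t$ and of $\gamma_{t+1}$. Thus, after its rows and columns are reordered, $H_t[\gamma_t,\gamma_{t+1}]$ is block diagonal, and its blocks are square submatrices of the matrices in (2). Every such submatrix is nonsingular, so every factor in (5) is nonsingular. $\square$

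**Theorem 3** (Theorem 3 of Lindquist et al. [6]). *For any nonsingular $n\times n$ matrix $A$ and independent semi-Parker RBTs $\mathcal U$ and $\mathcal V$ of size $n$ and depth $\lceil\log_2 n\rceil+1$, the matrix $\mathcal U^TA\mathcal V$ is strongly nonsingular with probability 1.*

*Proof.* Every factor of $\mathcal V$ is nonsingular with probability 1. So we may condition on $\mathcal V$ and treat $B=A\mathcal V$ as a fixed nonsingular matrix.

Fix $k$. The first $k$ columns of $B$ are linearly independent, so $B[\beta,\alpha]$ is nonsingular for some set $\beta$ of $k$ rows. At the values that Lemma 2 provides for this $\beta$, the matrix

$$
(\mathcal U^TB)[\alpha,\alpha]=\mathcal U[\beta,\alpha]^T\,B[\beta,\alpha]
$$

is nonsingular. Hence $\det\bigl((\mathcal U^TB)[\alpha,\alpha]\bigr)$ is a nonzero polynomial in the random variables of $\mathcal U$, and it is nonzero with probability 1. A union bound over $k=1,\dots,n$ completes the proof. $\square$

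The zeros and ones serve only to show that a polynomial is nonzero, so they need not be values that the random variables can take. The proof uses nothing about $\mathcal V$ beyond its nonsingularity and its independence from $\mathcal U$, so it also covers one-sided preprocessing with $\mathcal V=I$. In the complex case, $\mathcal U^*$ may replace $\mathcal U^T$, because the layers are real and conjugation keeps the variables independent and continuous.

The decreasing order is what accommodates the truncation. For example, take $n=6$ and $\beta=\{0,2,3,5\}$. The routes (4) are as follows.

| $p_3(j)=j$ | $p_2(j)$ | $p_1(j)$ | $p_0(j)=b_j$ |
|:-:|:-:|:-:|:-:|
| 0 | 4 | 4 | 5 |
| 1 | 1 | 3 | 3 |
| 2 | 2 | 2 | 2 |
| 3 | 3 | 1 | 0 |

The four columns give the positions of the ones in $D_3$, $D_2$, $D_1$, and $D_0$. Had $\beta$ been listed in increasing order, the route from 3 to 5 would have passed through index 7, which does not exist.

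## 5 Conclusions

We have reproved the theorem of Lindquist, Luszczek, and Dongarra for every matrix size and at the same depth, with Parker's theorem included as the case $n=2^L$. The key step is to match the leading indices to the chosen rows in reverse order. The inequality $b_i-b_j\ge j-i$ then keeps the routes both disjoint and inside the matrix. Zeroing all the other variables leaves the single product (5), so there is no cancellation to rule out.

Like the original, this proof concerns exact arithmetic and transforms of full depth. It gives no bound on element growth in floating-point arithmetic, which would require a quantitative lower bound on the smallest singular values of the leading submatrices.
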